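\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=27truemm,right=27truemm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\E}{\mathbb{E}}

\title{Matching with regional constraints:\\ The limit of capacity design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under regional constraints, the number of doctors matched by the deferred acceptance (DA) algorithm depends on how each regional cap is allocated among hospitals. Suppose that regions are disjoint and that the physical capacity of each region is at most $\kappa$ times its cap. We show that the flexible deferred acceptance (FDA) algorithm, with randomly rounded proportional targets, matches in expectation at least a fraction $\kappa/(2\kappa-1)$ of the number matched under the best allocation. Assuming the Unique Games Conjecture, any larger fraction is NP-hard to guarantee, for every $\kappa>1$. In this sense, a mechanism that is strategy-proof for doctors is worst-case optimal among all polynomial-time methods of capacity design, including those that ignore incentives. Without the conjecture, we show that any guarantee above $1/2$ is NP-hard for sufficiently large $\kappa$, even if all hospitals rank doctors identically.
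\end{abstract}

{\small\textbf{\textit{JEL---}} C78, D47, D61.}

\section{Introduction}

A government that caps the number of medical residents in urban regions hopes that the displaced doctors will move to rural hospitals. The risk is that they will remain unmatched instead. When the market is cleared by the deferred acceptance (DA) algorithm, the outcome depends on how each regional cap is \textit{allocated} among the hospitals of the region.

For example, consider a city with a cap of two and two hospitals with two seats each. Each hospital is the first choice of one strong doctor, who would otherwise take a rural position. A third, weaker doctor accepts only the first hospital. If the cap is split evenly, the strong doctors stay in the city and the third is unmatched. If the whole cap goes to the first hospital, everyone is matched and a rural position is filled. Both matchings are weakly stable and (constrained) efficient, so these properties do not tell the government which allocation to choose.

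\citet{aoi2025} asked how regional caps should be allocated to get the most out of the DA algorithm. That paper shows that the flexible deferred acceptance (FDA) algorithm of \citet{kk2015} coincides with the DA algorithm under an allocation that depends on the reported preferences. The FDA algorithm is therefore one method of capacity design among many. A government could instead collect the preferences and optimize the allocation directly. \textit{How much could it gain by doing so?}

This paper answers the question for the worst-case number of matched doctors. Let the physical capacity of every region be at most $\kappa$ times its cap. Run the FDA algorithm with target capacities proportional to physical capacities, rounding at random when necessary. We show that it matches, in expectation, at least
\[
\frac{\kappa}{2\kappa-1}
\]
times as many doctors as the best allocation (Theorem \ref{T:guarantee}). Our main result is the converse: under the Unique Games Conjecture, any larger fraction is NP-hard to guarantee, for every $\kappa>1$ (Theorem \ref{T:main}). The converse covers every procedure that returns a fair and feasible matching, whether or not it can be manipulated. Proportional reduction is the way targets are set in the Japanese policy described by \citet{kk2015}. Thus, under the conjecture, those targets and the FDA algorithm together attain the limit of tractable capacity design, and strategy-proofness costs nothing in the worst case.

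Two further results need no conjecture. Any guarantee above $1/2$ is NP-hard once $\kappa$ is large enough, even when hospitals share one ranking of doctors (Theorem \ref{T:np}). And no strategy-proof mechanism, whatever its running time, improves on our guarantee by a factor greater than $1+(1-1/\kappa)^3$ (Theorem \ref{T:sp}).

The guarantee has a short proof, based on the observation that a region's own targets do not affect whether it fills its cap. The converse is harder. In the natural reduction, a designer can send doctors to rural hospitals from one part of the market and hire weaker doctors in a distant part. Difficulties of this kind are often excluded by assuming a stronger conjecture with an expansion property \citep{bk2009,dmm2021}. We use the rankings of hospitals instead. Each hospital ranks doctors by their distance from it, on many scales. Any gain must then pass through each of many layers of the market, and one of those layers is thin.

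The closest complexity result is that of \citet{abb2021}, who prove that finding a largest cutoff stable matching is NP-hard with disjoint regions. \citet{hm2021} classify the complexity of strong stability, and \citet{cho2024} study which efficiency properties are compatible with fairness and strategy-proofness. Capacity changes are also studied by \citet{bobbio2022}, whose objectives include average rank, and by \citet{cc2023}, who seek small expansions that match everyone. For stable matching with ties, a fraction $2/3$ of the maximum size is attainable \citep{mcdermid2009}, even under matroid constraints \citep{cky2023}; a later version of the latter work proves Unique Games hardness beyond $1/2$ when preferences are arbitrary partial orders. In our model all preferences are strict, and the threshold varies with the tightness of the caps. We borrow the use of blocking pairs as conflicts from \citet{himy2007}, and the biased long code and its analysis from \citet{ds2005} and \citet{kr2008}. The search for a thin layer is a form of the ball-growing argument used in graph partitioning.

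Section 2 presents the model, the algorithms, the results and their proofs. Section 3 discusses an extension and the remaining questions.

\section{Matching with regional constraints}

\subsection{Model}

A \textbf{market} has finite sets of doctors $D$, hospitals $H$ and regions $R$. The nonempty sets $(H_r)_{r\in R}$ partition $H$, and $r(h)$ is the region of hospital $h$. Hospital $h$ has a physical \textbf{capacity} $q_h$ and region $r$ has a \textbf{regional cap} $q_r$. These are positive integers.

Doctor $d$ has a strict ranking $\succ_d$ of $H\cup\{\phi\}$, where $\phi$ means being unmatched. Hospital $h$ has responsive preferences, of which we need only the strict ranking $\succ_h$ of $D\cup\{\phi\}$. A partner ranked above $\phi$ is \textbf{acceptable}.

A \textbf{matching} $\mu$ assigns each doctor $d$ some $\mu_d\in H\cup\{\phi\}$. We write $\mu_h$ and $\mu_r$ for the sets of doctors at hospital $h$ and in region $r$, and $|\mu|$ for the number of matched doctors. The matching is \textbf{feasible} if $|\mu_h|\le q_h$ and $|\mu_r|\le q_r$ for all $h$ and $r$. Region $r$ is \textbf{full} if $|\mu_r|=q_r$. The matching is \textbf{individually rational} if all matched partners are mutually acceptable.

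Doctor $d$ \textbf{desires} $h$ at $\mu$ if $h\succ_d\mu_d$ and $d\succ_h\phi$. An individually rational matching is \textbf{fair} if, whenever $d$ desires $h$, hospital $h$ ranks every member of $\mu_h$ above $d$. A fair and feasible matching is \textbf{weakly stable} \citep{kk2017} if every desired hospital is at physical capacity or lies in a full region.

A mechanism is \textbf{strategy-proof for doctors} if no doctor can obtain a better match by misreporting. For a random mechanism, we require that the lottery from truthful reporting first-order stochastically dominate the lottery from any other report.

\subsection{The best allocation of the regional caps}

An \textbf{allocation} is an integer vector $c=(c_h)_{h\in H}$ with $0\le c_h\le q_h$ for every $h$ and $\sum_{h\in H_r}c_h\le q_r$ for every $r$. Let $\DA(c)$ be the outcome of the doctor-proposing DA algorithm \citep{gs1962} with capacities $c$. It is fair and feasible, and every desired hospital $h$ has exactly $c_h$ doctors. Our benchmark is
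\[
\OPT\equiv\max_c|\DA(c)|,
\]
where the allocation is chosen with full knowledge of preferences. By Lemma \ref{L:opt} below, this is also the largest size of a weakly stable matching.

\begin{definition}
A \textbf{rule} is a possibly random procedure that returns a fair and feasible matching for each market. It \textbf{guarantees} $\rho$ on a class of markets if its outcome satisfies $\E|\mu|\ge\rho\,\OPT$ in every market of the class.
\end{definition}

In particular, any method of choosing an allocation, followed by the DA algorithm, is a rule. We classify markets by the tightness of their caps.

\begin{definition}
Let $Q_r\equiv\sum_{h\in H_r}q_h$. For $\kappa\ge1$, a \textbf{$\kappa$-market} is a market with $Q_r\le\kappa q_r$ for every region $r$. The \textbf{proportional share} of $h\in H_r$ is $s_h\equiv q_h\min\{1,q_r/Q_r\}$.
\end{definition}

\subsection{The proportional FDA algorithm}

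\begin{algorithm}[FDA; \citealp{kk2015}]
Fix an allocation $\bar q$ of \textbf{target capacities}, an order of the hospitals in each region, and an order of the doctors. Initially nobody is held.

At each step, take the first doctor who is not held and has an acceptable hospital that has not rejected her. She applies to the best such hospital. Its region then chooses afresh from the new application and those it already holds, disregarding an applicant who is unacceptable to her hospital.
\begin{itemize}
\item[(i)] Each hospital $h$ keeps its best applicants, up to $\bar q_h$.
\item[(ii)] The hospitals take turns adding their best remaining applicant. A hospital is skipped if it is at physical capacity or has no applicant left. This continues until the region is full or no hospital can add anyone.
\end{itemize}
The other applications are rejected. The algorithm ends when nobody can apply.
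\end{algorithm}

For fixed targets and orders, this mechanism is strategy-proof for doctors and its outcome $\mu$ is weakly stable \citep{kk2015,kk2017,kk2018}. Moreover, $\mu=\DA(c)$ for $c_h=|\mu_h|$ \citep[Theorem 2]{aoi2025}.

\begin{algorithm}[Proportional FDA]
Independently for each region $r$, draw $\theta_r$ uniformly from $\{0,1/Q_r,\ldots,(Q_r-1)/Q_r\}$. List its hospitals as $h_1,h_2,\ldots$, put $S_i=s_{h_1}+\cdots+s_{h_i}$ and $S_0=0$, and set
\[
\bar q_{h_i}=\lfloor S_i+\theta_r\rfloor-\lfloor S_{i-1}+\theta_r\rfloor .
\]
Run the FDA algorithm with these targets.
\end{algorithm}

Each target is $s_h$ rounded up or down, and the targets in region $r$ sum to $\min\{q_r,Q_r\}$. Hence they form an allocation. Since $S_i$ is a multiple of $1/Q_r$, we have $\E\bar q_h=s_h$. If all shares are integers, the algorithm is deterministic.

\begin{example}[The loss under proportional targets]\label{E:tight}
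Let $k\ge2$ be an integer. An urban region with cap $k$ contains hospitals $h_1,\ldots,h_k$, each with capacity $k$ and hence share one. A rural hospital $h_0$ forms its own region, with capacity and cap $k$. This is a $k$-market. Every hospital ranks the doctors in the order $d_1,\ldots,d_{2k-1},\phi$, and
\[
\succ_{d_i}:h_i,h_0,\phi\quad(i\le k),\qquad\qquad
\succ_{d_i}:h_1,\phi\quad(i>k).
\]
The proportional FDA algorithm matches only $d_1,\ldots,d_k$. Giving the entire urban cap to $h_1$ matches all $2k-1$ doctors. The ratio is $k/(2k-1)$.
\end{example}

\begin{example}[Flexibility and proportionality both matter]
Keep the same hospitals and regions. If there are $k$ doctors who accept only $h_1$, the DA algorithm with proportional capacities attains the ratio $1/k$. Suppose instead that $k$ doctors rank $h_1,h_0,\phi$ and another $k$ accept only $h_2$. The FDA algorithm with $\bar q_{h_1}=k$ then attains the ratio $1/2$.
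\end{example}

\subsection{The guarantee and its optimality}

Our first theorem says that Example \ref{E:tight} is the worst case.

\begin{theorem}\label{T:guarantee}
For every $\kappa\ge1$, the proportional FDA algorithm guarantees $\kappa/(2\kappa-1)$ on $\kappa$-markets. It runs in polynomial time and, for every realization of its targets, is weakly stable and strategy-proof for doctors.
\end{theorem}

Call a task \textbf{hard} if a deterministic polynomial-time algorithm for it would imply $\mathrm{P}=\mathrm{NP}$, and a randomized one would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Our main result uses the Unique Games Conjecture of \citet{khot2002}, stated in Section \ref{S:proofs}.\footnote{A proof of the conjecture was announced in 2026; see, for instance, its use in arXiv:2612.31242. We have not verified that proof, and we keep the conjecture as an explicit hypothesis.}

\begin{theorem}\label{T:main}
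Assume the Unique Games Conjecture. For every $\kappa>1$ and every $\rho>\kappa/(2\kappa-1)$, it is hard to guarantee $\rho$ on $\kappa$-markets. This holds even if all proportional shares are integers.
\end{theorem}

The threshold is $5/6$ at $\kappa=5/4$, is $2/3$ at $\kappa=2$, and tends to $1/2$. The limiting value can be established without the conjecture.

\begin{theorem}\label{T:np}
For every $\rho>1/2$, there is $\kappa$ such that it is hard to guarantee $\rho$ on $\kappa$-markets, even if all hospitals have the same ranking of doctors.
\end{theorem}

The same constructions apply to rural placement, which is the purpose of the caps.

\begin{corollary}\label{C:rural}
Fix $\rho>0$. Consider the task of finding a weakly stable matching that places at a designated hospital at least $\rho$ times the largest number placed there by any weakly stable matching (in expectation, for a random rule). This task is hard on $\kappa$-markets for sufficiently large $\kappa$. Under the Unique Games Conjecture, it is hard for every $\kappa>1$.
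\end{corollary}

Finally, when the caps are mild, incentives alone leave little room for improvement.

\begin{theorem}\label{T:sp}
Let $\kappa>1$. If a rule is strategy-proof for doctors and guarantees $\rho$ on $\kappa$-markets, then, regardless of its running time,
\[
\rho\le1-\frac1\kappa+\frac1{\kappa^2}
=\frac{\kappa}{2\kappa-1}\left(1+\Bigl(1-\frac1\kappa\Bigr)^3\right).
\]
\end{theorem}

At $\kappa=5/4$, this bound is $0.84$, against the guarantee of $0.833\ldots$ in Theorem \ref{T:guarantee}.

\subsection{Proofs}\label{S:proofs}

We write $x^+=\max\{x,0\}$ and $[n]=\{1,\ldots,n\}$. We first prove Theorem \ref{T:guarantee}, then collect the tools for the two reductions, and then prove the remaining results.

\medskip\noindent\textbf{Comparing fair matchings.}
The first lemma adapts the counting argument behind the rural hospital theorem \citep{gs1985}.

\begin{lemma}\label{L:compare}
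Let $\mu$ and $\nu$ be fair, and let $H(\mu)$ be the set of hospitals desired at $\mu$. Then
\[
|\nu|-|\mu|\le\sum_{h\in H(\mu)}(|\nu_h|-|\mu_h|)^+ .
\]
\end{lemma}

\begin{proof}
Let $D^+=\{d:\nu_d\succ_d\mu_d\}$ and $H^+=\{\nu_d:d\in D^+\}$. By individual rationality, $H^+\subseteq H(\mu)$, and $D^+$ contains every doctor matched at $\nu$ but not at $\mu$.

Take $h\in H^+$, $d\in D^+\cap\nu_h$ and $d'\in\mu_h\setminus\nu_h$. Fairness of $\mu$ gives $d'\succ_h d$. Fairness of $\nu$ then gives $\nu_{d'}\succ_{d'}h$, so $d'\in D^+$. Thus at least $\sum_{h\in H^+}|\mu_h\setminus\nu_h|$ members of $D^+$ are matched at $\mu$. On the other hand, $|D^+|\le\sum_{h\in H^+}|\nu_h\setminus\mu_h|$. Hence at most $\sum_{h\in H^+}(|\nu_h|-|\mu_h|)$ members of $D^+$ are unmatched at $\mu$, and the claim follows.
\end{proof}

In the FDA algorithm, a hospital that rejects an acceptable doctor holds at least its target, and phase (i) preserves this at all later steps. The outcome therefore satisfies
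\begin{equation}\label{eq:target}
|\mu_h|\ge\bar q_h\qquad\text{for all }h\in H(\mu).
\end{equation}

\begin{lemma}\label{L:opt}
$\OPT$ equals both the largest size of a fair and feasible matching and the largest size of a weakly stable matching.
\end{lemma}

\begin{proof}
Let $\nu$ be a largest fair and feasible matching, and set $c_h=|\nu_h|$. Both $\DA(c)$ and the FDA outcome with targets $c$ give each desired hospital at least $c_h$ doctors. By Lemma \ref{L:compare}, both have size at least $|\nu|$. Since all DA outcomes and all weakly stable matchings are fair and feasible, none has size greater than $|\nu|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:guarantee}]
The targets do not depend on preferences, so weak stability and strategy-proofness are inherited from the FDA algorithm. There are at most $|D||H|$ applications, so the running time is polynomial.

Let $\mu$ be the outcome and $\mathcal F_r$ the event that $r$ is full at $\mu$. We claim that $\mathcal F_r$ is independent of the targets in $r$. Fix the targets elsewhere. Up to and including the step at which $r$ first becomes full, each hospital in $r$ simply keeps its best acceptable applicants up to physical capacity. The run up to that step is thus the same for all targets in $r$. Once full, a region stays full. Hence $\mathcal F_r$ is determined by the targets of the other regions, which proves the claim.

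Fix a fair and feasible $\nu$ with $|\nu|=\OPT$. A desired hospital in a region that is not full is at physical capacity, and contributes nothing to the sum in Lemma \ref{L:compare}. By \eqref{eq:target},
\[
\OPT-|\mu|\le\sum_{r}\mathbf 1_{\mathcal F_r}\sum_{h\in H_r}(|\nu_h|-\bar q_h)^+ .
\]
For $0\le x,y\le q_h$ we have $(x-y)^+\le x(1-y/q_h)$. Also $\E\bar q_h=s_h\ge q_h/\kappa$. Taking expectations and using independence gives
\[
\OPT-\E|\mu|
\le\sum_r\Pr(\mathcal F_r)\Bigl(1-\frac1\kappa\Bigr)|\nu_r|
\le\Bigl(1-\frac1\kappa\Bigr)\sum_r\Pr(\mathcal F_r)\,q_r
\le\Bigl(1-\frac1\kappa\Bigr)\E|\mu| .
\]
Thus $\OPT\le(2-1/\kappa)\,\E|\mu|$.
\end{proof}

\noindent\textbf{Urban--rural markets.}
Both reductions produce markets of the following form. There are urban regions with $Q_r\ge q_r$, whose caps sum to $N$. A rural hospital $h_0$ forms its own region, with capacity and cap $N$.

There are $N$ \textbf{mobile} doctors. Each is \textbf{linked} to some urban hospitals. She ranks these first, in any order, then $h_0$, and accepts nothing else. In addition, each urban hospital $h$ has $q_h$ \textbf{local} doctors who accept only $h$. Hospitals accept everyone and rank all mobile doctors above all local doctors.

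Given a matching, let $A$ be the set of mobile doctors who are not at an urban hospital. Two facts follow directly from the definitions.
\begin{itemize}
\item[(M1)] If $c$ is an allocation with $c_{h_0}=N$, then $\DA(c)$ fills every urban hospital $h$ to $c_h$. It also places at $h_0$ every mobile doctor linked to no urban hospital with $c_h>0$.
\item[(M2)] At a fair matching, a hospital linked to some $d\in A$ has only doctors whom it ranks above $d$. In particular, it has no local doctor.
\end{itemize}

\noindent\textbf{Label cover and unique games.}
A \textbf{label cover instance} consists of a bipartite multigraph $(V,V',E)$, regular on each side, and a map $\pi_e:[m]\to[m]$ for each edge. A labeling $\ell:V\cup V'\to[m]$ satisfies the edge $e=(v,z)\in V\times V'$ if $\pi_e(\ell(v))=\ell(z)$. The \textbf{value} is the largest fraction of edges satisfied by a labeling. The instance is a \textbf{unique game} if every $\pi_e$ is a bijection. We use the following statements.
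\begin{itemize}
\item \textit{Label cover theorem} \citep{almss1998,raz1998,feige1998}. For every $\eta>0$ there is $m$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\eta$.
\item \textit{Unique Games Conjecture} \citep{khot2002}.\footnote{The biregular form is standard; see, for example, \citet[Conjecture 4.10]{buhai2026}.} For every small $\eta>0$ there is $m$ such that it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.
\end{itemize}

A \textbf{move} from $v\in V$ to $u\in V$ is a pair of edges $e=(v,z)$, $e'=(u,z)$. A random move from $v$ chooses $e$ uniformly at $v$ and then $e'$ uniformly at $z$. Its transition matrix $P$ on $V$ is symmetric, stochastic and positive semidefinite. Write $\langle\beta,\beta'\rangle=\E_v[\beta(v)\beta'(v)]$ for uniform $v\in V$. Splitting $\beta$ into its mean and an orthogonal part gives
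\begin{equation}\label{eq:psd}
\langle\beta,P^t\beta\rangle\ge(\E_v\beta(v))^2
\qquad\text{for all }\beta:V\to\mathbb R,\ t\ge1.
\end{equation}
A \textbf{walk} of length $t$ is a sequence of $t$ consecutive moves. In a unique game, a move carries labels by the bijection $\pi_{e'}^{-1}\pi_e$, and a walk carries them by the composition $\sigma$ of these bijections.

\begin{lemma}\label{L:lists}
Suppose that the value is at most $\eta$, and that each $u\in V$ has a set $J_u\subseteq[m]$ of size at most $C$, where $C\ge1$.
\begin{itemize}
\item[(i)] A random move $(e,e')$ from a uniform $v$, ending at $u$, satisfies $\pi_e(J_v)\cap\pi_{e'}(J_u)\ne\emptyset$ with probability at most $C^2\eta$.
\item[(ii)] In a unique game, take two independent walks of lengths $t,t'\ge1$ from a common uniform $v$, with endpoints $u,u'$ and bijections $\sigma,\sigma'$. Then $\sigma^{-1}(J_u)\cap\sigma'^{-1}(J_{u'})\neq\emptyset$ with probability at most $C^2\eta$.
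\end{itemize}
\end{lemma}

\begin{proof}
For functions of a vertex and a label, take inner products by averaging over vertices and summing over labels. Let $f(u,i)=\mathbf 1[i\in J_u]$, and define the linear operator $\Pi$ by
\[
(\Pi f)(z,k)=\E_{e=(u,z)}\sum_{i:\pi_e(i)=k}f(u,i),
\]
where $e$ is a uniform edge at $z$. Then $\|\Pi f\|^2$ is the expected number, over a random move, of pairs $(i,i')\in J_v\times J_u$ with $\pi_e(i)=\pi_{e'}(i')$.

Label each $v$ with a uniform element of $J_v$. Independently, label each $z$ with $\pi_{e'}(i')$, for a uniform edge $e'=(u,z)$ and a uniform $i'\in J_u$. Use an arbitrary label when a set is empty. In expectation, this satisfies a fraction at least $\|\Pi f\|^2/C^2$ of the edges. Hence $\|\Pi f\|^2\le C^2\eta$, which gives (i).

In a unique game, $\Pi$ and its adjoint have norm at most one, by Jensen's inequality. For $M=\Pi^*\Pi$, the number $(M^tf)(v,i)$ is the probability that a walk of length $t$ from $v$ has $\sigma(i)\in J_u$. The expected size of the intersection in (ii) is therefore $\langle M^tf,M^{t'}f\rangle\le\|\Pi f\|^2\le C^2\eta$.
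\end{proof}

\noindent\textbf{Monotone families.}
Let $\lambda_s$ be the law of a random subset of $[m]$ that contains each element independently with probability $s$. The total influence $I_s(F)$ of a family $F\subseteq2^{[m]}$ is the expected number of elements whose addition or removal changes membership in $F$, starting from a set drawn from $\lambda_s$. We use two known results.
\begin{itemize}
\item If $F$ is closed under subsets, then $\frac{d}{ds}\lambda_s(F)=-I_s(F)$ \citep{russo1982}.
\item For $0<p<p'<1$ and $I,\zeta>0$, there is $C$, independent of $m$, with the following property. If $s\in[p,p']$ and $I_s(F)\le I$, then $\lambda_s(F\triangle G)\le\zeta$ for some family $G$ whose membership depends on at most $C$ elements (\citealp{friedgut1998}; see also \citealp{ds2005}).
\end{itemize}
The next lemma combines them as in \citet{ds2005} and \citet{kr2008}.

\begin{lemma}\label{L:core}
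Let $0<p<p'<1$ and $\delta,\epsilon\in(0,1)$. There is $C=C(p,p',\delta,\epsilon)\ge1$ such that, whenever $F\subseteq 2^{[m]}$ is closed under subsets and $\lambda_{p'}(F)\ge\delta$, some $J\subseteq[m]$ with $|J|\le C$ satisfies
\[
\Pr_{Y\sim\lambda_p}(Y\in F\mid Y\cap J=\emptyset)\ge1-\epsilon .
\]
\end{lemma}

\begin{proof}
By the mean value theorem, $I_s(F)\le1/(p'-p)$ for some $s\in[p,p']$. Also $\lambda_s(F)\ge\delta$. Take $G$, depending on a set $J$ of bounded size, with $\lambda_s(F\triangle G)\le\epsilon\delta/2$. Then $\lambda_s(G)\ge\delta/2$, so $\lambda_s(G\setminus F)\le\epsilon\lambda_s(G)$. Hence some $J'\subseteq J$ has $\Pr_{Y\sim\lambda_s}(Y\in F\mid Y\cap J=J')\ge1-\epsilon$. Since $F$ is closed under subsets, replacing $J'$ by $\emptyset$ and $s$ by $p$ cannot lower this probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Fix $\epsilon>0$ with $1/\kappa+2\epsilon<1$. For a suitable $\eta$, we transform a unique game in polynomial time into an urban--rural $\kappa$-market with integer shares such that
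\begin{align}
\text{value}\ge1-\eta&\quad\Longrightarrow\quad\OPT\ge(2-1/\kappa-2\epsilon)N,\label{eq:yes}\\
\text{value}\le\eta&\quad\Longrightarrow\quad\OPT\le(1+8\kappa\epsilon)N.\label{eq:no}
\end{align}
This suffices. For small $\epsilon$ we have $\rho(2-1/\kappa-2\epsilon)>1+8\kappa\epsilon$. A deterministic rule that guarantees $\rho$ then exceeds $(1+8\kappa\epsilon)N$ in the first case and, by Lemma \ref{L:opt}, cannot do so in the second. Since no feasible matching has size above $2N$, a random rule exceeds this level with probability bounded away from zero in the first case, and it can be repeated.

\medskip\noindent\textbf{Step 1. Parameters.}
Choose integers $a,a',b$ such that $p=a/b$ and $p'=a'/b$ satisfy $1/\kappa\le p<p'\le1/\kappa+\epsilon$. Put $L=\lceil1/\epsilon\rceil$ and $\delta_1=\epsilon$. For $j=1,\ldots,L$ in turn, define the following.
\begin{itemize}
\item $C_j=C(p,p',\delta_j/2,\epsilon)$ is given by Lemma \ref{L:core}, and $n_j=\lceil4(1-p)^{-C_j}/\epsilon\rceil$.
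\item $\Delta_j$ is so large that $\Delta_j$ independent trials with success probability $\delta_j/2$ give at least $n_j$ successes with probability at least $1-\epsilon$.
\item $\delta_{j+1}=\epsilon\delta_j\big/\bigl(2^{j+1}(\Delta_1+\cdots+\Delta_j)\bigr)$.
\end{itemize}
Finally, choose $\eta>0$ with
\begin{equation}\label{eq:eta}
2^{L+1}(\Delta_1+\cdots+\Delta_L)\,\eta\le\epsilon
\qquad\text{and}\qquad
\Delta_j^2C_j^2\,\eta\le\epsilon\quad\text{for all }j\le L.
\end{equation}
All these numbers, and the number $m$ of labels, are constants.

\medskip\noindent\textbf{Step 2. The market.}
A random \textbf{level-$j$ walk} has length uniform on $[2^j]$ and makes random moves. Its transition matrix is
\[
K_j=2^{-j}\sum_{t=1}^{2^j}P^t .
\]
Number the edges at each vertex. A level-$j$ walk from any starting vertex can then be encoded by its length and $2^j$ pairs of edge numbers, with unused pairs ignored. Let $\Omega$ be the set of lists consisting of $\Delta_j$ such codes for each $j\le L$. Its size is polynomial. For fixed $v$, a uniform $\omega\in\Omega$ yields independent random walks from $v$, of which $\Delta_j$ have level $j$.

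Each $v\in V$ is an urban region with cap $ab^m|\Omega|$, so $N=|V|ab^m|\Omega|$. It contains a hospital $(v,y,\omega)$ of capacity $b$ for every $y\in[b]^m$ and $\omega\in\Omega$. We associate with this hospital the set $Y=\{i:y_i\le a\}$. Each urban region has $Q_r/q_r=1/p\le\kappa$, and every urban share equals the integer $a$.

For every $u\in V$ and $x\in[b]^m$, there are $a|\Omega|$ mobile doctors with \textbf{home} $u$ and associated set $X=\{i:x_i\le a'\}$. Each home thus has $N/|V|$ mobile doctors. The sets $Y$ are distributed according to $\lambda_p$, and the sets $X$ according to $\lambda_{p'}$.

The walks of hospital $(v,y,\omega)$ are those that $\omega$ encodes from $v$. A walk with endpoint $u$ and bijection $\sigma$ \textbf{reaches} the mobile doctors with home $u$ and $X\supseteq\sigma(Y)$. The hospital is linked to all doctors reached by its walks. It ranks first the doctors reached at level $1$, then the remaining doctors reached at level $2$, and so on. The other mobile doctors follow, and then the local doctors. The order within each group is arbitrary.

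\medskip\noindent\textbf{Step 3. Proof of \eqref{eq:yes}.}
Let $\ell$ satisfy a fraction at least $1-\eta$ of the edges. Call $(v,\omega)$ \textit{good} if all its walks use only satisfied edges. Each edge of a walk from a uniform vertex is uniform in $E$, and a walk has at most $2^{L+1}$ edges. By \eqref{eq:eta}, a fraction at least $1-\epsilon$ of the pairs is good.

Give hospital $(v,y,\omega)$ capacity $b$ if $(v,\omega)$ is good and $\ell(v)\in Y$, and capacity zero otherwise. Give $h_0$ capacity $N$. For each $(v,\omega)$, exactly a fraction $p$ of the vectors $y$ have $\ell(v)\in Y$. So this is an allocation, and it opens at least $(1-\epsilon)N$ urban seats.

Every walk of an open hospital has $\ell(u)=\sigma(\ell(v))\in\sigma(Y)$. Hence a mobile doctor with home $u$ and $\ell(u)\notin X$ is linked to no open hospital. There are $(1-p')N$ such doctors. By (M1), $\OPT\ge(1-\epsilon)N+(1-p')N$, which gives \eqref{eq:yes}.

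\medskip\noindent\textbf{Step 4. Layers.}
From now on, let the value be at most $\eta$, and let $\mu$ be any fair and feasible matching. Let $\alpha(u)$ be the fraction of the mobile doctors with home $u$ who belong to $A$. Define
\[
W_j=\{v\in V:(K_j\alpha)(v)\ge\delta_j\},\qquad j=1,\ldots,L+1 .
\]
Fix $j\le L$. We prove three claims. Fractions of hospitals are taken among all urban hospitals.

\medskip
\textit{Claim 1. The hospitals that lie in a region of $W_j$ and have no level-$j$ walk reaching a member of $A$ form a fraction at most $5\epsilon$.}

Let $F_u$ consist of all subsets of the sets $X$ of members of $A$ with home $u$. This family is closed under subsets, and $\lambda_{p'}(F_u)\ge\alpha(u)$. A walk reaches a member of $A$ exactly when $\sigma(Y)\in F_u$. Let $U=\{u:\alpha(u)\ge\delta_j/2\}$. For $u\in U$, let $J_u$ be the set that Lemma \ref{L:core} gives for $F_u$, so that $|J_u|\le C_j$. For other $u$, let $J_u=\emptyset$.

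Draw $(v,\omega)$ uniformly. If $v\in W_j$, each level-$j$ walk ends in $U$ with probability at least $\delta_j/2$. So the probability that $v\in W_j$ and fewer than $n_j$ of these walks end in $U$ is at most $\epsilon$. By Lemma \ref{L:lists}(ii) and \eqref{eq:eta}, the probability that the sets $\sigma^{-1}(J_u)$ of the level-$j$ walks fail to be pairwise disjoint is also at most $\epsilon$.

Fix $(v,\omega)$ with $v\in W_j$ outside these two events. Take $n=n_j$ level-$j$ walks with endpoints $u_k\in U$ and bijections $\sigma_k$. The sets $T_k=\sigma_k^{-1}(J_{u_k})$ are disjoint. For $Y\sim\lambda_p$, put
\[
Z=\sum_{k=1}^n\frac{\mathbf 1[Y\cap T_k=\emptyset]}{(1-p)^{|T_k|}},
\qquad
Z'=\sum_{k=1}^n\frac{\mathbf 1[Y\cap T_k=\emptyset,\ \sigma_k(Y)\notin F_{u_k}]}{(1-p)^{|T_k|}} .
\]
The terms of $Z$ are independent, with mean one and variance at most $(1-p)^{-C_j}$. Chebyshev's inequality gives $\Pr(Z\le n/2)\le\epsilon$. Lemma \ref{L:core} gives $\E Z'\le\epsilon n$, so $\Pr(Z'>n/2)\le2\epsilon$. If none of the walks reaches a member of $A$, then $Z=Z'$ and one of these two events occurs. This has probability at most $3\epsilon$. Adding the $2\epsilon$ excluded earlier proves the claim.

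\medskip
\textit{Claim 2. The hospitals that lie in a region of $W_j$ and have a walk of level at most $j$ ending outside $W_{j+1}$ form a fraction at most $\epsilon$.}

In the expansion of $K_j^2$, each power $P^t$ has $t\le2^{j+1}$ and coefficient at most $2^{-j}$. Thus $K_j^2\le2K_{j+1}$ entrywise. For $u\notin W_{j+1}$, it follows that
\[
\delta_j\,(K_j\mathbf 1_{W_j})(u)\le(K_j^2\alpha)(u)\le2(K_{j+1}\alpha)(u)<2\delta_{j+1}.
\]
Since $K_j$ is symmetric, a level-$j$ walk from a uniform vertex starts in $W_j$ and ends outside $W_{j+1}$ with probability at most $2\delta_{j+1}/\delta_j$. For $i\le j$ we have $K_i\le2^jK_j$ entrywise. By the union bound, the fraction in the claim is at most $(\Delta_1+\cdots+\Delta_j)\,2^{j+1}\delta_{j+1}/\delta_j=\epsilon$.

\medskip
\textit{Claim 3. At most $\epsilon N$ members of $A$ have their home outside $W_{j+1}$.}

Let $\beta=\alpha\mathbf 1_{V\setminus W_{j+1}}$ and $\bar\beta=\E_v\beta(v)$. The number in question is $\bar\beta N$. By \eqref{eq:psd},
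\[
\bar\beta^2\le\langle\beta,K_{j+1}\beta\rangle\le\langle\beta,K_{j+1}\alpha\rangle\le\delta_{j+1}\bar\beta .
\]
Hence $\bar\beta\le\delta_{j+1}\le\epsilon$.

\medskip\noindent\textbf{Step 5. Proof of \eqref{eq:no}.}
Call the hospitals counted in Claims 1 and 2 \textit{exceptional}. All urban hospitals have the same capacity, and their total capacity is $N/p\le\kappa N$. So exceptional hospitals have at most $6\kappa\epsilon N$ doctors.

Any other hospital in a region of $W_j$ reaches some $d\in A$ at level $j$. By (M2), it ranks all its doctors above $d$. By the construction of its ranking, they are mobile doctors reached at level at most $j$. As the hospital is not exceptional, their homes lie in $W_{j+1}$.

Every doctor at $h_0$ belongs to $A$. Hence every matched doctor falls into at least one of four groups:
\begin{itemize}
\item doctors in urban regions outside $W_j$;
\item doctors at exceptional hospitals;
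\item mobile doctors with home in $W_{j+1}$;
\item members of $A$ with home outside $W_{j+1}$.
\end{itemize}
Using the regional caps for the first group and Claim 3 for the last,
\[
\frac{|\mu|}{N}\le\Bigl(1-\frac{|W_j|}{|V|}\Bigr)+6\kappa\epsilon+\frac{|W_{j+1}|}{|V|}+\epsilon .
\]
This holds for each $j=1,\ldots,L$. When we average over $j$, the sizes of the layers telescope, and
\[
\frac{|\mu|}{N}\le1+\frac1L+6\kappa\epsilon+\epsilon\le1+8\kappa\epsilon .
\]
This proves \eqref{eq:no}.
\end{proof}

When $\kappa$ may be large, a region can have one hospital for each possible choice of labels. Neither the layers nor the bijections are then needed.

\begin{proof}[Proof of Theorem \ref{T:np}]
Fix $\epsilon\in(0,1/2)$. Choose positive integers $b\ge1/\epsilon$, $C$ and $t$ with $(1-1/b)^C<\epsilon/2$ and $(1-\epsilon^2/8)^t\le\epsilon$. Put $\eta=\epsilon^2/(8C^2)$. We transform a label cover instance into an urban--rural market such that
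\begin{equation}\label{eq:npgap}
\text{value}=1\ \Longrightarrow\ \OPT\ge(2-\epsilon)N,
\qquad
\text{value}\le\eta\ \Longrightarrow\ \OPT\le(1+\epsilon)N .
\end{equation}
As before, this suffices once $\rho(2-\epsilon)>1+\epsilon$.

\medskip\noindent\textbf{Step 1. The market.}
Let $\mathcal T$ be the set of all $t$-tuples of moves, not necessarily consecutive. Each tuple is an urban region with cap $|V|b^m$, so $N=|\mathcal T||V|b^m$. For each $u\in V$ and $x\in[b]^m$, there are $|\mathcal T|$ mobile doctors with home $u$ and set $X=\{i:x_i=1\}$.

Consider a region whose $k$th move $(e_k,e'_k)$ goes from $v_k$ to $u_k$. It has a hospital for each choice of labels $(i_k,i'_k)_{k\le t}$ with $\pi_{e_k}(i_k)=\pi_{e'_k}(i'_k)$ for all $k$. For each $k$, this hospital is linked to the doctors with home $v_k$ and $i_k\in X$, and to those with home $u_k$ and $i'_k\in X$. To make the region nonempty, add one hospital linked to all mobile doctors. Each hospital has capacity equal to the cap of its region.

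This is a $\kappa$-market of polynomial size, with $\kappa=m^{2t}+1$. All hospitals use one ranking, with the mobile doctors first.

\medskip\noindent\textbf{Step 2. Value one.}
Let $\ell$ satisfy every edge. Give each urban cap to the hospital whose labels agree with $\ell$, and give $h_0$ capacity $N$. A mobile doctor with home $u$ and $\ell(u)\notin X$ is linked to no open hospital. By (M1), $\OPT\ge N+(1-1/b)N\ge(2-\epsilon)N$.

\medskip\noindent\textbf{Step 3. Small value.}
Let $\mu$ be fair and feasible. If $|A|\le\epsilon N$, then $|\mu|\le N+|A|\le(1+\epsilon)N$. Otherwise, define $\alpha$ as before. The set $U=\{u:\alpha(u)\ge\epsilon/2\}$ contains a fraction at least $\epsilon/2$ of $V$.

For $u\in U$, let $J_u$ be the set of labels that lie in the set $X$ of no member of $A$ with home $u$. Then $\epsilon/2\le\alpha(u)\le(1-1/b)^{|J_u|}$, so $|J_u|\le C$. Set $J_u=\emptyset$ outside $U$.

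Call a move $(e,e')$ from $v$ to $u$ \textit{inconsistent} if $v,u\in U$ and $\pi_e(J_v)\cap\pi_{e'}(J_u)=\emptyset$. By \eqref{eq:psd} and Lemma \ref{L:lists}(i), the fraction of inconsistent moves is at least $\epsilon^2/4-C^2\eta=\epsilon^2/8$. Hence all but a fraction $\epsilon$ of the urban regions contain such a move. In these regions every hospital is linked to a member of $A$, so (M2) shows that they have no local doctor. Thus at most $\epsilon N$ local doctors are matched. There are only $N$ mobile doctors, so $|\mu|\le(1+\epsilon)N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:rural}]
At a weakly stable matching of an urban--rural market, every urban region is full. Otherwise, as $Q_r\ge q_r$, some hospital in a region that is not full would have a vacant seat, and one of its local doctors would desire it. Hence $|\mu_{h_0}|=|\mu|-N$, and by Lemma \ref{L:opt} the largest rural placement is $\OPT-N$.

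In the two cases of \eqref{eq:npgap}, this number is at least $(1-\epsilon)N$ or at most $\epsilon N$. In the cases \eqref{eq:yes} and \eqref{eq:no}, it is at least $(1-1/\kappa-2\epsilon)N$ or at most $8\kappa\epsilon N$. In both reductions, the ratio of the second bound to the first is below $\rho$ for small $\epsilon$. An algorithm for the task would therefore distinguish the cases, as in the proof of Theorem \ref{T:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sp}]
Put $p=1/\kappa$. One region has cap $\lceil pn\rceil$ and hospitals $h_1,\ldots,h_n$ of capacity one. Another consists of $h_0$, with capacity and cap $n$. Hospitals have fixed rankings and accept everyone. For $i\in[n]$, doctor $d_i$ independently has the ranking $h_i,h_0,\phi$ with probability $1-p$, and the ranking $h_i,\phi$ otherwise.

Both rankings put $h_i$ first. Given the other reports, strategy-proofness implies that $d_i$ receives $h_i$ with the same probability under both. So this event is independent of her ranking. If $x\le pn+1$ is the expected number of doctors placed in the first region, then
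\[
\E|\mu|\le x+(1-p)(n-x)\le(1-p+p^2)n+1 .
\]
Let $B$ be the number of doctors who accept $h_0$. Allocating the cap of the first region to the hospitals of the other doctors shows that $\OPT\ge\min\{n,pn+B\}$. Since $B$ has mean $(1-p)n$ and variance at most $n$, we obtain $\E\,\OPT\ge n-\sqrt n$. Therefore $\rho(n-\sqrt n)\le(1-p+p^2)n+1$, and we let $n\to\infty$. The equality in the statement is the identity $(1-p+p^2)(2-p)=1+(1-p)^3$.
\end{proof}

\section{Discussion}

The equivalence of \citet{aoi2025} makes it possible to compare the FDA algorithm with every other way of allocating regional caps. With proportional targets, it guarantees $\kappa/(2\kappa-1)$. Under the Unique Games Conjecture, no polynomial-time rule guarantees more unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The targets require no information about preferences, and the order of hospitals within a region is irrelevant to the guarantee. A government remains free to use that order for other goals.

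The argument for the guarantee also applies to \textbf{hierarchical} regions \citep{kk2018}. Suppose that $\mu$ is fair and feasible, that each desired hospital has at least $q_h/\kappa$ doctors, and that each desired hospital with a vacant seat lies in some full region. For any fair and feasible $\nu$, a desired hospital contributes at most $(1-1/\kappa)|\nu_h|$ to the sum in Lemma \ref{L:compare}, and contributes nothing unless it lies in a full region. The maximal full regions are disjoint, and summing over them gives $|\nu|\le(2-1/\kappa)|\mu|$.

Our results concern the worst case, so optimizing the allocation may still help in a particular market. Two questions remain open. Our reductions use many regions, and we do not know the threshold when the number of regions is fixed. We also do not know whether a strategy-proof mechanism with unlimited running time can exceed $\kappa/(2\kappa-1)$; Theorem \ref{T:sp} only bounds the possible improvement.

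\end{document}
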